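\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\b}{\mathbf}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{lemmaA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Minimax Rate of HSIC Estimation\\ from the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) is a standard kernel measure of the dependence among $M\ge2$ random vectors. Kalinke and Szab\'o (2024) showed that, for continuous bounded translation-invariant characteristic kernels on $\R^d$, it cannot be estimated faster than $n^{-1/2}$ over any class containing the Gaussians. We give a short elementary proof of their theorem. Cut a fixed path of Gaussians into $\lfloor\sqrt n\rfloor$ equal pieces: a sample of size $n$ cannot reliably separate the two ends of a piece, and on some piece HSIC changes by at least the average amount. The only information needed about the kernel is therefore the HSIC of one fixed distribution. No Fourier analysis, divergence inequality or local estimate of HSIC is involved. The argument covers all bounded characteristic kernels, and for Gaussian kernels it replaces a constant that decays exponentially in $d$ by $1/10$.
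\end{abstract}

\section{Introduction}

A bounded kernel represents each probability measure by a vector in its reproducing kernel Hilbert space (RKHS), the \emph{mean embedding} \citep{smola07}. The distance between two such vectors is the maximum mean discrepancy (MMD; \citealp{gretton12}), and the kernel is termed characteristic when distinct measures receive distinct vectors \citep{sriperumbudur10}.

Comparing in this way the law of $M\ge 2$ random vectors with the law that they would have under independence yields the Hilbert-Schmidt independence criterion (HSIC; \citealp{gretton05,pfister18}). Its uses range from independence testing \citep{gretton08} to feature selection \citep{song12} and causal discovery \citep{mooij16}.

With $n$ observations, the plug-in estimator of HSIC has an error of order $n^{-1/2}$. Following the work of \citet{tolstikhin16} on MMD, \citet[Theorem~1]{kalinke24} proved that this order is optimal on $\R^d$ for continuous bounded translation-invariant characteristic kernels, even if the data are known to be Gaussian. Most of their proof goes into showing that a Gaussian with a small correlation $\rho$ has HSIC at least proportional to $\rho$. They do so by calculus on a closed-form expression for Gaussian kernels, and by Fourier analysis in general. \citet{cribeiro26} later obtained the rate on topological spaces by perturbing a base measure. Their bound is asymptotic and takes the worst case over all measures that have a mean embedding, so it does not contain the earlier theorem. We show that the earlier theorem needs no analysis of HSIC near independence.

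Our \textbf{contributions} are twofold.
\begin{itemize}
\item We give a self-contained proof of the theorem of \citet{kalinke24}, with its constants and its range of $n$. The tools are the triangle inequality, Jensen's inequality, two Gaussian integrals, and the definition of a characteristic kernel.
\item The same proof gives more. Continuity and translation invariance can be dropped, the constant for Gaussian kernels depends on neither the dimension nor the bandwidth, and both improvements carry over to the cross-covariance operator.
\end{itemize}

Section~\ref{sec:notations} fixes the notation, Section~\ref{sec:results} states the results and relates them to earlier work, and Section~\ref{sec:proofs} proves them. Appendix~\ref{sec:aux} checks that our constants exceed the known ones.

\section{Notations}\label{sec:notations}

Below we define $[M]$, $\b I_d$, $\b e_d$, $\diag$, $|\b A|$, $1_B$, $\mathcal N(\b a,\bm\Sigma)$, $\Phi$, $\P^n$, $\H_k$, $\mu_k$, $\otimes_{m=1}^Mk_m$, $C_X$, and $\HSIC_k$.

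We put $[M]=\{1,\ldots,M\}$. The $d\times d$ identity matrix is $\b I_d$, its last column is $\b e_d$, $\diag(\cdots)$ is the diagonal matrix with the listed entries, and $|\b A|$ is the determinant of $\b A$. The indicator of a set $B$ is $1_B$. We write $\mathcal N(\b a,\bm\Sigma)$ for the Gaussian law with mean $\b a$ and covariance $\bm\Sigma$, $\Phi$ for the distribution function of $\mathcal N(0,1)$, and $\P^n$ for the law of $n$ independent draws from $\P$.

All measures are Borel, and all kernels are bounded and measurable. The functions in the RKHS $\H_k$ of a kernel $k$ are then bounded and measurable too. The mean embedding $\mu_k(\P)\in\H_k$ of a probability measure $\P$ is determined by $\langle\mu_k(\P),h\rangle_{\H_k}=\int h\,\mathrm d\P$ for all $h\in\H_k$. In particular, $\langle\mu_k(\P),\mu_k(\Q)\rangle_{\H_k}=\E k(X,Y)$ for independent $X\sim\P$ and $Y\sim\Q$. The kernel is characteristic if $\mu_k$ is injective.

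Throughout, $M\ge2$, $d=d_1+\cdots+d_M$, and $k_m$ is a kernel on $\R^{d_m}$ for $m\in[M]$. The product kernel $k=\otimes_{m=1}^Mk_m$ on $\R^d$ is $k(\b x,\b y)=\prod_{m}k_m(\b x_m,\b y_m)$; its RKHS contains $\b x\mapsto\prod_mf_m(\b x_m)$ whenever $f_m\in\H_{k_m}$. For $X=(X_m)_{m=1}^M\sim\P$ with blocks $X_m\sim\P_m$, the centered cross-covariance operator and HSIC are
\[
C_X=\mu_k(\P)-\mu_k\left(\otimes_{m=1}^M\P_m\right),\qquad \HSIC_k(\P)=\|C_X\|_{\H_k}.
\]

\section{Results}\label{sec:results}

We first state a lower bound that involves no kernel (Lemma~\ref{lemma:path}). The bounds for HSIC (Theorem~\ref{thm:main}) and for the cross-covariance operator (Corollary~\ref{cor:cov}) are instances of it.

An estimator $\hat F_n$ is a measurable function of $n$ i.i.d.\ observations. The two-point method \citep{lecam73,tsybakov09} bounds its error from below by means of two distributions that are hard to distinguish but have well-separated target values. Instead of exhibiting such a pair for each $n$, we let the pigeonhole principle find one on a path that does not depend on $n$.

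Fix $\b a\in\R^d$ and a diagonal matrix $\b D\in\R^{d\times d}$ with positive diagonal. With $Z=(Z_1,\ldots,Z_d)\sim\mathcal N(\b 0,\b I_d)$, let
\begin{equation}\label{eq:path}
\G_t=\text{the law of }\ \b a+\b D\big(Z+\sqrt2\,t\,Z_1\b e_d\big),\qquad t\in[0,1].
\end{equation}
Thus a growing multiple of the first coordinate is added to the last one. Every $\G_t$ is a non-degenerate Gaussian, and $\G_0$ has independent coordinates.

\begin{lemma}[Lower bound for an arbitrary target]\label{lemma:path}
Let $F$ be any map from $[0,1]$ to a normed space. For every $n\ge1$ and every estimator $\hat F_n$ with values in that space, there is a $t\in[0,1]$ such that
\[
\G_t^n\left\{\big\|F(t)-\hat F_n\big\|\ge\frac{\|F(1)-F(0)\|}{2\sqrt n}\right\}\ge\Phi\big(-\sqrt{3/2}\big).
\]
\end{lemma}

No regularity of $F$ is assumed. Taking $F(t)=\HSIC_k(\G_t)$ leads to the main result.

\begin{theorem}[Lower bound for HSIC estimation]\label{thm:main}
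Let $\mathcal P$ be a class of probability measures on $\R^d$ that includes the non-degenerate Gaussians, and let $k=\otimes_{m=1}^Mk_m$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $k_m(\b x_m,\b y_m)=e^{-\frac\gamma2\|\b x_m-\b y_m\|^2}$ for all $m\in[M]$, with some $\gamma>0$, or
\item $k_m$ is characteristic for all $m\in[M]$.
\end{enumerate}
Then, for every $n\ge1$,
\[
\inf_{\hat F_n}\sup_{\P\in\mathcal P}\P^n\left\{\big|\HSIC_k(\P)-\hat F_n\big|\ge\frac c{\sqrt n}\right\}\ge\Phi\big(-\sqrt{3/2}\big)\approx0.110,
\]
where $c=1/10$ in case (i), and $c>0$ depends only on the kernels in case (ii).
\end{theorem}

\begin{corollary}[Lower bound for cross-covariance operator estimation]\label{cor:cov}
Under the assumptions of Theorem~\ref{thm:main} and with the same $c$, for every $n\ge1$,
\[
\inf_{\hat F_n}\sup_{\P\in\mathcal P}\P^n\left\{\big\|C_X-\hat F_n\big\|_{\H_k}\ge\frac c{\sqrt n}\right\}\ge\Phi\big(-\sqrt{3/2}\big),
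\]
where $X\sim\P$ and the infimum runs over $\H_k$-valued estimators.
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{Recovering the known theorem.} \citet[Theorem~1]{kalinke24} state the bound for $n\ge2$, with probability $\frac12\big(1-\sqrt{5/8}\big)\approx0.105$, with $c=\frac{\gamma}{2(2\gamma+1)^{d/4+1}}$ in case (i), and with the extra assumptions of continuity and translation invariance in case (ii). Both of their constants are smaller than ours (Lemma~\ref{lemma:constants}). Hence their theorem follows in full, and so does their Corollary~1.

\item \textbf{Comparison with the proof of \citet{kalinke24}.} We keep their idea of correlating two Gaussian coordinates from different blocks. They must bound HSIC from below along a sequence of distributions that approaches independence, whereas we need a single value.
\begin{itemize}
\item In case (i), we use the same Gaussian integral as they do, but at one point only. The monotonicity analysis of a function of $\rho$, $\gamma$ and $d$ becomes the inequality $\frac1{\sqrt{12}}+\frac1{\sqrt{20}}-\frac2{\sqrt{18}}>\frac1{25}$.
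\item In case (ii), it is enough that this value is not zero. This removes their mean value estimate and the four theorems around it: Bochner's theorem, the spectral formula for MMD, the spectral description of characteristic kernels (both from \citealp{sriperumbudur10}), and the theorem of \citet{szabo18} on product kernels.
\item Along \eqref{eq:path}, the testing problem is conditionally a shift of a Gaussian mean, which can be solved exactly. The Kullback-Leibler computation and the inequality that converts it into a testing bound are not needed.
\end{itemize}
Their proof does show something beyond its statement that ours does not, namely that the hard pair can be placed at independence.

\item \textbf{Comparison with \citet[Section~3.2]{cribeiro26}.} That result allows general domains and unbounded kernels, provided that HSIC vanishes only under independence. It bounds a limit inferior in $n$ by an unspecified positive number. Its alternatives are perturbations of a base measure by bounded continuous functions, which need not belong to $\mathcal P$ here, since $\mathcal P$ may consist of the Gaussians alone.

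\item \textbf{Relation to moduli of continuity.} \citet{donoho91} express two-point bounds through the Hellinger modulus of continuity of the target. This modulus is at least linear for non-constant affine functionals on convex classes \citep[Proposition~3]{polyanskiy21}. Lemma~\ref{lemma:path} is in the same spirit, although HSIC is not affine and the Gaussians are not a convex class. Its subdivision step is the classical argument for the subadditivity of a modulus of continuity, and we claim no novelty for that device.

\item \textbf{Dependence on $d$ and $\gamma$.} In case (i), all mean embeddings have norm at most $1$, and the empirical embeddings of $\P,\P_1,\ldots,\P_M$ each have expected error at most $n^{-1/2}$. The plug-in estimator of HSIC therefore has expected error at most $(M+1)/\sqrt n$. So $c=1/10$ is optimal up to a factor depending only on $M$. Gaussians with small variances were used earlier by \citet{tolstikhin17} to get dimension-free lower bounds for the mean embedding.
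\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

Lemma~\ref{lemma:path}, Theorem~\ref{thm:main} and Corollary~\ref{cor:cov} are proved in Sections~\ref{sec:proof-lemma}, \ref{sec:proof-thm} and~\ref{sec:proof-cor}, respectively.

\subsection{Proof of Lemma~\ref{lemma:path}}\label{sec:proof-lemma}

The bijection $\b x\mapsto\b a+\b D\b x$ can be absorbed into the estimator, so assume $\b a=\b 0$ and $\b D=\b I_d$. Let $r=\|F(1)-F(0)\|/(2\sqrt n)$ and $N=\lfloor\sqrt n\rfloor$. Note that $n\le N^2+2N\le3N^2$.

\paragraph{Choice of the pair.} By the triangle inequality, some consecutive points $s,t$ of the grid $0,\frac1N,\ldots,1$ satisfy
\[
\|F(t)-F(s)\|\ge\|F(1)-F(0)\|/N\ge2r.
\]
The events $A_u=\{\|F(u)-\hat F_n\|\ge r\}$, $u\in\{s,t\}$, thus cover the sample space. With $p_u$ the density of $\G_u^n$, this gives
\begin{equation}\label{eq:two-point}
\G_s^n(A_s)+\G_t^n(A_t)\ge\int\min(p_s,p_t).
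\end{equation}

\paragraph{Overlap of the pair.} Under $\G_u^n$, the first $d-1$ coordinates of the observations have a law that does not depend on $u$. Given them, the vector of the $n$ last coordinates has law $\mathcal N(\sqrt2\,u\,\bm\xi,\b I_n)$, where $\bm\xi\sim\mathcal N(\b 0,\b I_n)$ is the vector of the $n$ first coordinates. Two Gaussian densities with covariance $\b I_n$ and means at distance $\delta$ cross on the hyperplane halfway between the means, so their minimum has integral $2\Phi(-\delta/2)$. Here $\delta=\sqrt2\|\bm\xi\|/N$. Since $x\mapsto\Phi(-x)$ is convex and decreasing on $[0,\infty)$ and $\E\|\bm\xi\|\le\sqrt n\le\sqrt3N$, Jensen's inequality yields
\[
\int\min(p_s,p_t)=2\,\E\,\Phi\left(-\frac{\|\bm\xi\|}{\sqrt2N}\right)\ge2\,\Phi\big(-\sqrt{3/2}\big).
\]
One of the two probabilities in \eqref{eq:two-point} is therefore at least $\Phi\big(-\sqrt{3/2}\big)$. \qed

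\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-thm}

Apply Lemma~\ref{lemma:path} to $F(t)=\HSIC_k(\G_t)$. All $\G_t$ lie in $\mathcal P$ and $F(0)=0$, so the claimed inequality holds for every
\[
c\le\tfrac12\HSIC_k(\G_1).
\]
It remains to choose $\b a$ and $\b D$ such that $\HSIC_k(\G_1)$ exceeds $1/5$ in case (i) and is positive in case~(ii). Let $X=(X_m)_{m=1}^M\sim\G_1$. Exactly one pair of coordinates of $X$ is correlated: the first, which lies in the block $X_1$, and the last, which lies in the block $X_M$.

\paragraph{Case (i): Gaussian kernels.} Take $\b a=\b 0$ and $\gamma\b D^2=\diag(2,\varepsilon,\ldots,\varepsilon,\frac12)$ with $\varepsilon>0$. Then $\G_1=\mathcal N(\b 0,\bm\Sigma)$, where $\gamma\bm\Sigma$ has diagonal $(2,\varepsilon,\ldots,\varepsilon,\frac32)$, the entry $\sqrt2$ at $(1,d)$ and $(d,1)$, and zeros elsewhere. The product of the marginals is $\mathcal N(\b 0,\bm\Sigma_0)$, with $\bm\Sigma_0$ the diagonal part of $\bm\Sigma$. Expand $\|C_X\|_{\H_k}^2$ into three inner products and use the Gaussian integral $\E e^{-\frac\gamma2\|V\|^2}=|\b I_d+\gamma\b S|^{-1/2}$ for $V\sim\mathcal N(\b 0,\b S)$:
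\begin{align*}
\HSIC_k^2(\G_1)&=|\b I_d+2\gamma\bm\Sigma|^{-\frac12}+|\b I_d+2\gamma\bm\Sigma_0|^{-\frac12}-2\,|\b I_d+\gamma\bm\Sigma+\gamma\bm\Sigma_0|^{-\frac12}\\
&=(1+2\varepsilon)^{-\frac{d-2}2}\left(\frac1{\sqrt{12}}+\frac1{\sqrt{20}}-\frac2{\sqrt{18}}\right).
\end{align*}
The last factor exceeds $0.2886+0.2236-0.4715>1/25$. Hence $\HSIC_k(\G_1)>1/5$ for small $\varepsilon$.

\paragraph{Case (ii): characteristic kernels.} Take $\b D=\b I_d$. As $\mu_{k_m}$ is injective, at most one measure has embedding zero. We can thus choose $\b a=(\b a_m)_{m=1}^M$ such that $f_m:=\mu_{k_m}(\mathcal N(\b a_m,\b I_{d_m}))\ne0$ for $1<m<M$; then $\E f_m(X_m)=\|f_m\|_{\H_{k_m}}^2>0$. Suppose that $C_X=0$. For $f_1\in\H_{k_1}$ and $f_M\in\H_{k_M}$, the inner product of $C_X$ with $\b x\mapsto\prod_{m=1}^Mf_m(\b x_m)$ equals $\Cov(f_1(X_1),f_M(X_M))\prod_{1<m<M}\E f_m(X_m)$. Therefore
\begin{equation}\label{eq:uncorrelated}
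\Cov\big(f_1(X_1),f_M(X_M)\big)=0\qquad\text{for all }f_1\in\H_{k_1},\ f_M\in\H_{k_M}.
\end{equation}
This forces $X_1$ and $X_M$ to be independent, by an argument of \citet[Lemma~3.8]{lyons13} (see also \citealp{gretton15}) that we give in full. Let a bounded random variable $W$ be uncorrelated with $h(X_m)$ for all $h\in\H_{k_m}$. For small $\eta>0$,
\[
B\mapsto\E\big[(1+\eta(W-\E W))\,1_B(X_m)\big]
\]
is a probability measure with the same mean embedding as the law of $X_m$. The two measures thus coincide, which says that $W$ is uncorrelated with $1_B(X_m)$ for every Borel set $B$. Starting from \eqref{eq:uncorrelated}, use this with $W=f_1(X_1)$ and $m=M$, and then with $W=1_B(X_M)$ and $m=1$. The result is $\Cov(1_A(X_1),1_B(X_M))=0$ for all Borel sets $A$ and $B$, that is, independence. But $X_1$ and $X_M$ contain correlated coordinates. Hence $C_X\neq0$ and $\HSIC_k(\G_1)>0$. \qed

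\subsection{Proof of Corollary~\ref{cor:cov}}\label{sec:proof-cor}

Keep $\b a$ and $\b D$ from Section~\ref{sec:proof-thm}, and let $F(t)\in\H_k$ be the centered cross-covariance operator of $\G_t$. Then $\|F(1)-F(0)\|_{\H_k}=\HSIC_k(\G_1)\ge2c$, and Lemma~\ref{lemma:path} gives the claim. \qed

\appendix

\section{Auxiliary Result}\label{sec:aux}

The following inequalities serve only to compare Theorem~\ref{thm:main} with the statement of \citet{kalinke24}.

\begin{lemmaA}[Comparison of constants]\label{lemma:constants}
For all $\gamma>0$ and $d\ge2$,
\[
\frac{\gamma}{2(2\gamma+1)^{\frac d4+1}}<\frac1{10}
\qquad\text{and}\qquad
\frac{1-\sqrt{5/8}}2<\Phi\big(-\sqrt{3/2}\big).
\]
\end{lemmaA}

\begin{proof}
By the inequality of arithmetic and geometric means, $(2\gamma+1)^{d/4+1}\ge(\gamma+\gamma+1)^{3/2}\ge\sqrt{27}\,\gamma>5\gamma$. For the second claim, integrate $e^{-x^2/2}\le1-x^2/2+x^4/8$ over $|x|\le\sqrt{3/2}$ to get
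\[
1-2\Phi\big(-\sqrt{3/2}\big)\le\frac{129}{160}\sqrt{\frac3\pi}<0.79<\sqrt{5/8}.\qedhere
\]
\end{proof}

\end{document}
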